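# The Limits of a Shared Reweighting Parameter in Cycle-Edge Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lerman and Shi proved that cycle-edge message passing (CEMP) recovers the corruption levels in group synchronization when, for every edge, at most a small fraction $\lambda$ of its triangles are corrupted. They asked what can be guaranteed when a fraction $\varepsilon$ of the edges violate this bound. We show that the best worst-case mean error of CEMP is then $\exp\big(-\Theta\big(\sqrt{\log(1/\lambda)\log(1/\varepsilon)}\big)\big)$, which decays more slowly than any power of $\varepsilon$. A single instance gives the lower bound for all nondecreasing parameter sequences, all log-concave reweighting functions and all stopping times. We also show that running CEMP for too long can make almost all of its estimates wrong. Finally, we prove that letting each edge choose its own parameter gives the optimal error $O(\varepsilon)$. Thus the edge-dependent parameters suggested by Lerman and Shi succeed, and no tuning of a shared parameter can replace them.

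## 1 Introduction

Group synchronization asks for unknown group elements given corrupted measurements of their ratios. The CEMP algorithm of Lerman and Shi [7] estimates the error of each measurement by a weighted average of the inconsistencies of the triangles that contain it. The weights are controlled by a parameter $\beta_t$, which increases with the iteration $t$ and is shared by all edges.

The adversarial theory of CEMP constrains every edge, so one badly measured node can void it. The first open direction in [7, Section 8] is to allow a small fraction of exceptions. The authors suggest there that adapting $\beta_t$ to each edge should give $\ell_1$ or $\ell_2$ bounds. We determine how far their theory extends with a shared parameter, and then confirm their suggestion.

Section 1.1 sets up the problem, Section 1.2 explains the main mechanism, Section 1.3 lists the contributions and Section 1.4 outlines the paper.

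### 1.1 Problem Formulation

Let $\mathcal G$ be a compact group with a bi-invariant metric $d_{\mathcal G}\le 1$. Let $G([n],E)$ be a graph in which every edge lies in a triangle. The nodes carry unknown elements $g_i^*$, and the edges carry measurements $g_{ij}=g_{ji}^{-1}$. As in [7], the goal is to estimate the *corruption levels*
$$s_{ij}^*=d_{\mathcal G}(g_{ij},g_i^*g_j^{*-1}).$$
The edges are divided into good edges $E_g$ and bad edges $E_b$. The *noise* is the function $\nu=s^*\mathbf 1_{E_g}$ on $E$, and an instance is *noiseless* if $\nu=0$.

Let $N_{ij}$ be the set of common neighbors of $i$ and $j$. The triangle indexed by $k\in N_{ij}$ is *good* for $ij$ if $ik,jk\in E_g$, and *bad* otherwise. Its *inconsistency* is $d_{ij,k}=d_{\mathcal G}(g_{ij}g_{jk}g_{ki},e_{\mathcal G})$. By [7, Lemma 1],
$$|d_{ij,k}-s_{ij}^*|\le s_{ik}^*+s_{jk}^*. \tag{1}$$

We measure sets of edges by the probability measure $\pi(ij)\propto|N_{ij}|$, and write $\|\cdot\|_p$ for the norm of $L^p(\pi)$. In all our examples $|N_{ij}|$ is constant, so $\pi$ is uniform.

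**Definition 1.** Given $\lambda$, an edge is *regular* if at most a fraction $\lambda$ of its triangles are bad, and *exceptional* otherwise. A *$(\lambda,\varepsilon)$-instance* is one whose set $E_x$ of exceptional edges satisfies $\pi(E_x)\le\varepsilon$.

The setting of [7] is $\varepsilon=0$. For estimates $s_{ij}(t)$ we write
$$\Delta_{ij}(t)=|s_{ij}(t)-s_{ij}^*|,\qquad \mathrm{err}_p(t)=\|\Delta(t)\|_p .$$

In the noiseless case with $\lambda<1/2$, the median of $\{d_{ij,k}\}_k$ is exact on every regular edge. Mean error $\varepsilon$ is therefore attainable from the data, and our lower bounds concern the reweighting method.

### 1.2 Non-technical Description of the Lower Bound

When $\beta_t$ is large, a good edge is rejected as soon as a tiny fraction of its trusted triangles are inconsistent. A few wrongly trusted bad edges can thus cause many good edges to be rejected. These rejections hide the evidence against further bad edges, which are trusted at the next iteration. If $\beta_t$ exceeds a fixed power of $X$, we can make the number of misjudged edges grow by a factor $X$ every two iterations.

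CEMP cannot avoid this regime, since its bias is at least of order $\lambda/\beta_t$. It also cannot cross the regime quickly, since increasing $\beta_t$ by more than a factor $R=\lambda^{-O(1)}$ in one step freezes the current error. It must therefore spend order $\log X/\log R$ iterations between $\beta_t=X^5$ and $\beta_t=X^7$. The total growth in this period reaches $1/\varepsilon$ when $\log X\asymp\sqrt{\log R\,\log(1/\varepsilon)}$.

### 1.3 Contribution of This Work

**A tight lower bound:** We determine the best error of CEMP with a shared parameter, up to a constant in the exponent (Theorems 1 and 2). The lower bound holds even if the parameters are tuned with knowledge of the ground truth.

**Collapse under continued iteration:** With the geometric parameter sequences of [7], the mean error can approach its largest possible value after $O(\sqrt{\log(1/\varepsilon)})$ iterations and remain there (Theorem 3).

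**Necessity of the noise-dependent cap:** The stability theorems of [7] keep $\beta_t=O(1/\delta)$, where $\delta$ bounds the noise. For fixed $\lambda$, this cap is tight up to a constant factor (Theorem 4).

**Optimal edge-dependent reweighting:** A local rule that needs no tuning attains the optimal dependence on both $\varepsilon$ and the noise (Theorem 5).

### 1.4 Organization of the Paper

Section 2 discusses earlier work, Section 3 defines the algorithms and Section 4 states the results. Sections 5 and 6 prove the lower and upper bounds, and Section 7 lists the remaining questions. The appendix constructs the graphs used in the examples.

## 2 Related Works

Section 2.1 reviews existing guarantees, and Section 2.2 identifies the ideas that we borrow.

### 2.1 Guarantees for Robust Synchronization

The closest work is [7]. Its Theorems 1 and 2 give linear convergence on noiseless $(\lambda,0)$-instances, with $\lambda<1/4$ for hard thresholding and $\lambda<1/5$ for exponential reweighting. Its Theorems 3 and 4 give error $O(\delta)$ under noise at most $\delta$, with parameters that depend on $\delta$.

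This theory has been extended to longer cycles [8], camera locations [9] and hypergraphs [1]. The quadratic program of [14] has no reweighting parameter. Its global minimizers are exact if every edge has a good triangle and every triangle with a bad edge is inconsistent. MPLS [13] combines CEMP with reweighted least squares and trims a global percentage of the edges. Among methods that do not use cycles, truncated least squares [5] uses a shared, geometrically decreasing threshold, and depth descent [10] assumes a bound on the corruption at every node.

We know of no earlier upper or lower bound for CEMP on $(\lambda,\varepsilon)$-instances with $\varepsilon>0$.

### 2.2 Related Techniques

Our upper bounds build on the induction in [7, Section 5.2]. Estimating a scale by a quantile is standard in robust statistics [6], and locally chosen scales are used in spectral clustering [15].

Our main example relies on oscillations of period two, which are classical for threshold networks with simultaneous updates [2]. Its graph is built using a voltage cover [3]. Finite covers that eliminate unwanted cliques appear in work of Hodkinson and Otto [4] and Otto [11]. We also need exact triangle counts, so we give a direct construction. The reweighting iteration itself originates in [12].

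## 3 CEMP with Shared and Local Parameters

Section 3.1 describes the class of algorithms covered by the lower bounds. Section 3.2 defines the edge-dependent variant.

### 3.1 Shared Parameters

Set $\beta_{-1}=0$ and $w_{ij}(-1)=1$. For $t\ge0$, CEMP computes
$$s_{ij}(t)=\frac{\sum_{k\in N_{ij}}w_{ik}(t-1)\,w_{jk}(t-1)\,d_{ij,k}}{\sum_{k\in N_{ij}}w_{ik}(t-1)\,w_{jk}(t-1)},\qquad w_{ij}(t)=f_t(s_{ij}(t)). \tag{2}$$
If the denominator vanishes, the edge keeps its previous estimate. This cannot happen when the functions $f_t$ are positive.

**Definition 2.** A *schedule* consists of numbers $0<\beta_0\le\beta_1\le\cdots$ and nonincreasing functions $f_t:[0,\infty)\to[0,1]$ with $f_t(0)=1$, such that
$$f_t(x)\ge 1/e\quad\text{if }\beta_tx\le1, \tag{3}$$
$$f_t(x)\le e^{-\beta_t(x-x')}f_t(x')\quad\text{if }\beta_tx>1\text{ and }0\le x'\le x. \tag{4}$$
It has *growth at most $R$* if, for all $t\ge0$,
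$$\beta_t\le R\max\{\beta_{t-1},1\}. \tag{5}$$

This covers both rules of [7]: CEMP-A, where $f_t(x)=\mathbf 1_{\{x\le1/\beta_t\}}$, and CEMP-B, where $f_t(x)=e^{-\beta_tx}$. It also covers every nonconstant, nonincreasing, log-concave $f_t$ that is continuous at $0$ with $f_t(0)=1$. Here one takes $1/\beta_t=\sup\{x:f_t(x)\ge1/e\}$, with $f_t$ left-continuous at that point. Indeed, convexity of $\varphi=-\log f_t$ gives $\varphi(x)-\varphi(x')\ge(x-x')\varphi(x)/x\ge\beta_t(x-x')$.

### 3.2 Local Parameters

*Local CEMP* is CEMP-A with a separate threshold $\tau_{ij}(t)=1/\beta_{ij}(t)$ for each edge. The initialization is unchanged. The threshold $\tau_{ij}(t)$ is the $\lceil 3|N_{ij}|/4\rceil$-th smallest of the numbers $\max\{s_{ik}(t),s_{jk}(t)\}$, $k\in N_{ij}$. The update is
$$s_{ij}(t+1)=\text{mean of } d_{ij,k}\text{ over the }k\text{ with }\max\{s_{ik}(t),s_{jk}(t)\}\le\tau_{ij}(t). \tag{6}$$
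Selection takes linear time, so an iteration has the same order of cost as in CEMP.

## 4 Main Results

Section 4.1 gives the optimal error with a shared parameter, Section 4.2 describes what happens when that parameter grows too large, and Section 4.3 treats local CEMP. Throughout, $C$ denotes an absolute constant and
$$\Lambda=\Lambda(\lambda,\varepsilon)=\sqrt{\log(1/\lambda)\log(1/\varepsilon)}.$$

We identify $SO(2)$ with $\mathbb R/2\mathbb Z$, which has diameter 1, and $\mathbb Z_2$ with its subgroup $\{0,1\}$. Both embed isometrically in $SO(3)$ with the normalized geodesic metric. All examples therefore apply to rotation synchronization.

### 4.1 The Optimal Error with a Shared Parameter

**Theorem 1.** *Let $0<\varepsilon\le\lambda\le1/100$. There is a noiseless $(\lambda,\varepsilon)$-instance over $SO(2)$ on which, for every schedule,*
$$\mathrm{err}_1(t)\ge e^{-C\Lambda}\quad\text{for all }t\ge0.$$

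The instance is chosen before the schedule, so the theorem also applies to data-dependent schedules and stopping rules. A geometric schedule, stopped early, matches it.

**Theorem 2.** *Let $0<\varepsilon\le\lambda\le1/100$, and take any schedule with $\beta_t=(40\lambda)^{-t-1}$. On every noiseless $(\lambda,\varepsilon)$-instance over any $\mathcal G$,*
$$\mathrm{err}_1(t)\le(40\lambda)^{t+1}+\varepsilon\lambda^{-2t^2}\quad\text{for all }t\ge0.$$
*In particular, $\mathrm{err}_1(T)\le2e^{-\Lambda/12}$ for $T=\big\lfloor\frac12\sqrt{\log(1/\varepsilon)/\log(1/\lambda)}\big\rfloor$.*

Since $\mathrm{err}_1\le\mathrm{err}_p\le\mathrm{err}_1^{1/p}$, the rate $e^{-\Theta(\Lambda)}$ holds for each fixed finite $p$.

### 4.2 Collapse for Large Parameters

The next theorem shows that the early stopping in Theorem 2 is necessary.

**Theorem 3.** *Let $R\ge2$ be an integer, $\lambda=1/R$ and $0<\varepsilon\le\lambda$. There is a noiseless $(\lambda,\varepsilon)$-instance over $\mathbb Z_2$ on which every schedule with growth at most $R$ satisfies*
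$$\mathrm{err}_1(t)\ge1-e^{-\Lambda}\quad\text{whenever }\beta_t>e^{C\Lambda}.$$

Arbitrarily small noise has a similar effect, even without exceptional edges.

**Theorem 4.** *Let $R\ge2$ be an integer and $0<\delta\le1/4$. There is a $(1/R,0)$-instance over $SO(2)$, with $\|\nu\|_\infty\le\delta$, that has the following property. If a schedule has growth at most $R$ and $\beta_{t_0}\ge C\delta^{-1}\log R$, then*
$$\mathrm{err}_1(t)\ge1/4\quad\text{for all }t\ge t_0+2\lceil\log_2(1/\delta)\rceil.$$

### 4.3 Recovery with Local Parameters

**Theorem 5.** *Let $\lambda<1/4$ and $1\le p\le\infty$, and assume that*
$$\rho:=\frac{8\lambda}{3-4\lambda}\Big(\frac{8}{1-4\lambda}\Big)^{1/p}<1.$$
*On every $(\lambda,\varepsilon)$-instance over any $\mathcal G$, local CEMP satisfies*
$$\mathrm{err}_p(t)\le\rho^t+\frac{4\varepsilon^{1/p}+15\|\nu\|_p}{1-\rho}\quad\text{for all }t\ge0,$$
*where $\varepsilon^{1/p}$ is read as $0$ if $\varepsilon=0$.*

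The condition $\rho<1$ holds for $\lambda\le1/27$ when $p=1$, and for $\lambda\le1/11$ when $p=2$. For every $\lambda<1/4$ it holds for all large $p$. Thus local CEMP has error polynomial in $\varepsilon$ throughout the range of $\lambda$ treated in [7], without knowing $\lambda$, $\varepsilon$ or the noise.

*Remark 1.* No estimator improves the order $\varepsilon^{1/p}$. Take $\lceil1/\varepsilon\rceil$ triangles that share one node, with all measurements zero. The ground truth may be zero everywhere, or it may equal 1 at one outer node. Both are noiseless $(\lambda,\varepsilon)$-instances, and their corruption levels differ by at least $(\varepsilon/3)^{1/p}$ in norm. Shifting one outer node of every triangle by $\delta$ shows in the same way that a term of order $\|\nu\|_p$ is needed.

## 5 Proofs of the Lower Bounds

Section 5.1 reduces the design of an instance to a finite table. Section 5.2 builds an example against slowly growing schedules, and Section 5.3 builds one against the others. Section 5.4 combines them, and Section 5.5 treats noise.

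### 5.1 Preliminaries

A *template* has finitely many *classes* $\alpha$, each declared good or bad and given an angle $\theta_\alpha\in\mathbb R/2\mathbb Z$. Except in Section 5.5, the good classes are those with angle zero. The template also has finitely many *types*. A type is a multiset $T=[\alpha,\alpha',\alpha'']$ of three classes with a positive rational *mass* $m_T$. Every class occurs in some type.

The *share* $\sigma_\alpha(T)$ is $m_T$ times the multiplicity of $\alpha$ in $T$. We put $\sigma_\alpha=\sum_T\sigma_\alpha(T)$. The following lemma is proved in the appendix.

**Lemma 1.** *For every template there are an integer $N\ge1$ and a finite connected tripartite graph, with edges labeled by classes, such that:*

1. *each edge of class $\alpha$ lies in exactly $N$ triangles, of which $N\sigma_\alpha(T)/\sigma_\alpha$ have type $T$;*
2. *the number of edges of class $\alpha$ is proportional to $\sigma_\alpha$.*

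Orient the edges cyclically between the three parts. Let the ground truth be zero, and let each oriented edge measure the angle of its class. A triangle of type $T=[\alpha,\alpha',\alpha'']$ then has inconsistency
$$d_T=\mathrm{dist}(\theta_\alpha+\theta_{\alpha'}+\theta_{\alpha''},2\mathbb Z).$$
We identify the template with this instance. By induction, the estimates and weights in (2) depend only on the class. Specifically, $s_\alpha(t+1)$ is the average of the $d_T$ with the *weighted shares*
$$\sigma_\alpha(T)\,w_{\alpha'}(t)\,w_{\alpha''}(t).$$
In particular, $s_\alpha(t)$ always lies between the smallest and largest inconsistencies of the types containing $\alpha$.

An *anchor* of mass $m$ for $\alpha$ is a type $[\alpha,\alpha',\alpha'']$ of mass $m$. Its *companions* $\alpha'$ and $\alpha''$ have angles $0$ and $-\theta_\alpha$, and occur in no other type. They always have estimate 0 and weight 1. An anchor therefore gives $\alpha$ a consistent type whose weighted share is always $m$.

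A class is *live* at time $t$ if $\beta_ts_\alpha(t)\le1$, and all classes are live at time $-1$. By (3), a live class has weight at least $1/e$.

### 5.2 An Example for Slowly Growing Schedules

**Proposition 1.** *There is an absolute integer $L_0\ge40$ with the following property. Let $R\ge2$ and $L\ge L_0$ be integers, and put $X=R^{L+1}$. There is a template with angles in $\{0,1\}$ that is a noiseless $(1/R,R^{-L^2/2})$-instance, and on which*
$$\mathrm{err}_1(t)\ge1-10/X\quad\text{whenever }\beta_t>X^7,$$
*provided that (5) holds at all times $t$ with $\beta_{t-1}\le X^7$.*

*Proof.* Put $\xi=\exp(-X^{1/4})$. Since $L\le\log_2X$, we can choose $L_0$ so that $X$ exceeds any required constant, $R\le X^{1/4}$ and $\xi\le X^{-L-30}$. A class is *dead* at time $t$ if its weight is at most $\xi$. By (4), this holds whenever $\beta_ts_\alpha(t)\ge X^{1/4}$.

**Step 1: The template.** There are four classes $K,Y,h,h'$. For each $k\in\{4,14\}$ there is also a separate *chain* of classes $a_0,\dots,a_L,b_1,\dots,b_L$. The classes $h$ and $b_j$ have angle 1, and the others just named have angle 0.

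| Type | Mass |
|---|---|
| $[K,K,K]$ | $X^{18}/3$ |
| $[K,h,h']$ | $X^{14}$ |
| $[Y,Y,Y]$ | $X^{L+3}/3$ |
| $[Y,h,h']$ | $1$ |
| anchors for $h$ and $h'$ | $X^{22}$ each |
| *In chain $k$:* | |
| $[K,h,a_0]$ and $[K,h',b_1]$ | $X^k$ each |
| $T_j=[a_{j-1},b_j,a_j]$, $1\le j\le L$ | $X^j$ |
| $T_Y=[a_{L-1},b_L,Y]$ | $X^L$ |
| anchor for $a_j$, $1\le j\le L$ | $X^{j+2}$ |
| anchors for $a_0,b_1,\dots,b_L$ | $1$ each |

We call $T_1,\dots,T_L,T_Y$ the *links* of the chain. The weight of $K$ will drop abruptly and start a disturbance, which one of the chains will amplify and deliver to $Y$.

The types other than $[Y,Y,Y]$ have total mass at most $3X^{L+2}$. Hence $Y$ contains at least a fraction $1-9/X$ of the edges.

For each of $K$, $Y$, $a_j$ and $b_j$ with $j\ge1$, the fraction of bad triangles is at most $3/X\le1/R$. Note that the only bad type for $b_j$ is its anchor. The companions of $a_1,\dots,a_L$ have no bad triangles. All remaining classes have total share at most $7X^{22}$, so
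$$\pi(E_x)\le7X^{19-L}\le X^{-L/2}\le R^{-L^2/2}.$$

The anchors, $[K,K,K]$ and $[Y,Y,Y]$ are consistent, and all other types have inconsistency 1. Let $r_\alpha(t)\in[0,\infty]$ be the weighted share of the inconsistent types of $\alpha$, divided by that of its consistent type. Unless both vanish, $s_\alpha(t+1)=r_\alpha(t)/(1+r_\alpha(t))$. Thus
$$\tfrac12\min\{r_\alpha(t),1\}\le s_\alpha(t+1)\le r_\alpha(t). \tag{7}$$
In particular, $s_h(t),s_{h'}(t)\le3X^{-8}\le X^{-7}$ at all times. Both $h$ and $h'$ are therefore live whenever $\beta_t\le X^7$.

We may assume from now on that $\beta_t>X^7$ for some $t$.

**Step 2: The weight of $K$ drops abruptly.** When $\beta_t\le X^7$, the table gives
$$e^{-2}X^{-4}w_K(t)^{-2}\le r_K(t)\le4X^{-4}w_K(t)^{-2}. \tag{8}$$
By the upper bound and induction, $K$ is live as long as $\beta_t\le X^4/30$. By the lower bound, $s_K(t+1)\ge X^{-4}/15$, so $K$ is dead at the first time with $\beta_t\ge X^5$. The first time $t_K$ with $w_K(t_K)<X^{-3}$ therefore satisfies
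$$X^4/30<\beta_{t_K}\le RX^5. \tag{9}$$
If $t\ge t_K$, $\beta_t\le X^7$ and $w_K(t)<X^{-3}$, then (8) gives $r_K(t)\ge1$, and $K$ is dead at time $t+1$. By induction, $K$ is dead at all times $t>t_K$ with $\beta_t\le X^7$.

The weight of $K$ can thus take an intermediate value only at time $t_K$. We choose a chain that is insensitive to this value. If $w_K(t_K)<X^{-13}$, take $k=4$ and $t_1=t_K$. Otherwise take $k=14$ and $t_1=t_K+1$. In both cases,
$$X^kw_K(t)\ge X\ \text{ for }t<t_1,\qquad X^kw_K(t)\le X^{-9}\ \text{ for }t\ge t_1\text{ with }\beta_t\le X^7. \tag{10}$$
We follow only this chain. All bounds hold regardless of the weights in the other one.

Let $t_0$ be the first time with $\beta_{t_0}\ge X^{1/2}$, and let $t_2=t_1+2L-1$. By (5) and (9),
$$t_0\le t_1,\qquad \beta_{t_0}\le X^{3/4},\qquad\beta_{t_2+1}\le R^{2L+2}X^5=X^7.$$

**Step 3: Three rules for the chain.** The following hold for $t_0-1\le t\le t_2$.

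- **(R1)** If $t<t_1$, then $a_0$ and $b_1$ are dead at time $t+1$.
- **(R2)** If two classes of $T_j$ are live at time $t$, then the third is dead at time $t+1$. If the third is among $a_1,\dots,a_L$, we require $t\ge t_1$.
- **(R3)** If every link containing a chain class $\alpha$ has another member that is dead at time $t$, then $\alpha$ is live at time $t+1$. If $\alpha\in\{a_0,b_1\}$, we require $t\ge t_1$.

For (R1), (10) gives $r_\alpha(t)\ge X/e\ge1$. Hence $\beta_{t+1}s_\alpha(t+1)\ge X^{1/2}/2$, and $\alpha$ is dead.

The same argument proves (R2) when the third class has an anchor of mass 1, since then $r_\alpha(t)\ge X/e^2$. For the other classes, $r_\alpha(t)\ge e^{-2}X^{-2}$. By (7) and (9), $\beta_{t+1}s_\alpha(t+1)\ge X^2/450$, which again suffices.

For (R3), the links containing $\alpha$ have total share at most $3X^L$, and its anchor has mass at least 1. With (10), this gives $r_\alpha(t)\le3X^L\xi+X^{-9}\le X^{-7}$.

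**Step 4: Propagation.** Define the following states of the chain:

- $S_0$: the classes $a_1,\dots,a_L$ are live, and $a_0,b_1,\dots,b_L$ are dead.
- $S_j$, for $1\le j\le L$: the classes $a_0,\dots,a_L,b_1,\dots,b_j$ are live, and $b_{j+1},\dots,b_L$ are dead.

For $j\ge1$ we always have $s_{a_j}\le3/X$. Thus $a_1,\dots,a_L$ are live at times $t_0-1$ and $t_0$. Rules (R1) and (R2) then give $S_0$ at time $t_0$. The three rules preserve $S_0$ up to and including time $t_1$.

At time $t_1$, each of $a_0$ and $b_1$ has a dead partner in its only link, $T_1$. By (R3), both are live at time $t_1+1$. The other classes keep their status by (R2) and (R3), so $S_1$ holds at time $t_1+1$.

Suppose that $S_j$ holds at time $t=t_1+2j-1$, with $j<L$. At time $t+1$, rule (R2) makes $a_0,\dots,a_j$ and all the $b_i$ dead. Rule (R3) keeps $a_{j+1},\dots,a_L$ live, because each of their links contains some $b_i$ with $i>j$.

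At time $t+2$, all the $a_i$ are live by (R3). So are $b_1,\dots,b_{j+1}$, because every link containing $b_i$ contains $a_{i-1}$. The classes $b_{j+2},\dots,b_L$ are dead by (R2). Hence $S_{j+1}$ holds at time $t+2$, and by induction $S_L$ holds at time $t_2$.

**Step 5: The error becomes permanent.** The link $T_Y$ gives $r_Y(t_2)\ge e^{-2}X^{-3}$, so $s_Y(t_2+1)\ge X^{-3}/15$.

Suppose that $t>t_2$ and $s_Y(t)\ge X^{-3}/15$. Since $\beta_t>X^4/30$ and $s_h(t),s_{h'}(t)\le X^{-7}$, condition (4) yields
$$w_Y(t)\le\xi\min\{w_h(t),w_{h'}(t)\}.$$
If this minimum is positive, then the type $[Y,h,h']$ gives $r_Y(t)\ge\xi^{-2}X^{-L-3}\ge X$, so $s_Y(t+1)\ge1-1/X$. This is the case at $t=t_2+1$, when $h$ and $h'$ are live. If the minimum is zero, then $w_Y(t)=0$, and $s_Y(t+1)$ equals either 1 or $s_Y(t)$.

It follows that $s_Y(t)\ge1-1/X$ for all $t\ge t_2+2$, which includes every $t$ with $\beta_t>X^7$. The edges of $Y$ have corruption level zero, so $\mathrm{err}_1(t)\ge(1-9/X)(1-1/X)\ge1-10/X$. ∎

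### 5.3 An Example for Small Parameters and Large Jumps

The next lemma shows that CEMP cannot resolve corruption of size $y$ unless some $\beta_u$ falls in a window near $1/y$.

**Lemma 2.** *Let $0<\mu\le1/200$ and $0<y\le1$ be rational, and let $R=256/\mu^2$. There is a template that is a noiseless $(2\mu,0)$-instance and has the following property. If $\beta_uy\notin(1,R/2)$ for all $u<t$, then $\mathrm{err}_1(t)\ge\mu y/33$.*

*Proof.* Put $\eta=\mu y/8$. Take classes $Q,g,c,c'$ with angles $0,0,y,\eta/2$, and the following types.

| Type | Mass | Inconsistency |
|---|---|---|
| $[Q,Q,Q]$ and $[g,g,g]$ | $1/3$ each | $0$ |
| $[Q,Q,c]$ | $\mu/2$ | $y$ |
| $[Q,c',c']$ | $\mu^2$ | $\eta$ |
| $[g,g,c']$ | $\mu$ | $\eta/2$ |

Each class has at most a fraction $2\mu$ of bad triangles, and $Q$ contains at least a third of the edges. All estimates are at most $y$, and $s_g\le\eta/2\le s_{c'}$ at all times. We prove by induction that
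$$s_Q(u)\ge\tfrac34\eta\quad\text{and}\quad s_{c'}(u)\le\tfrac58\eta\qquad\text{for }0\le u\le t. \tag{11}$$
Consider the step from $u$ to $u+1$, where either $u=-1$ or (11) holds at $u$. A class that keeps its estimate also keeps its bound, so we may assume that its denominator is positive.

By monotonicity, $w_Q(u),w_{c'}(u)\le w_g(u)$. The type $[Q,c',c']$ thus carries at most a fraction $2\mu$ of the weight in the update of $c'$. This gives $s_{c'}(u+1)\le(\frac12+\mu)\eta\le\frac58\eta$.

For $Q$ there are two cases. If $\beta_uy\le1$, all classes are live, and
$$s_Q(u+1)\ge\frac{e^{-2}\mu y}{1+\mu+\mu^2}\ge\eta.$$
If $\beta_uy\ge R/2$, then $\beta_u\eta/8\ge2/\mu$. By (4) and (11),
$$w_Q(u)\le e^{-2/\mu}w_{c'}(u)\le\tfrac{\mu}{2}w_{c'}(u).$$
The weighted share of $[Q,Q,Q]$ is then at most a quarter of that of $[Q,c',c']$. All other types containing $Q$ have inconsistency at least $\eta$, so $s_Q(u+1)\ge\frac45\eta$.

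This proves (11), and hence $\mathrm{err}_1(t)\ge\eta/4\ge\mu y/33$. ∎

### 5.4 Proofs of Theorems 1 and 3

Given $R$ and $\varepsilon$, we use Proposition 1 with
$$L=\max\Big\{L_0,\Big\lceil\sqrt{2\log(1/\varepsilon)/\log R}\,\Big\rceil\Big\}.$$
Then $R^{-L^2/2}\le\varepsilon$, and
$$\sqrt{2\log R\log(1/\varepsilon)}\le\log X\le(L_0+2)\log R+\sqrt{2\log R\log(1/\varepsilon)}. \tag{12}$$

**Proof of Theorem 3.** Here $\log R\le\Lambda$, so (12) gives $X^7\le e^{C\Lambda}$. Since $X$ is large, it also gives $10/X\le X^{-1/\sqrt2}\le e^{-\Lambda}$. The theorem follows from Proposition 1. ∎

**Proof of Theorem 1.** Let $\mu=1/(2\lceil1/\lambda\rceil)$ and $R=256/\mu^2$. Then $1/R\le2\mu\le\lambda$ and $\log R=O(\log(1/\lambda))$. Since $\varepsilon\le\lambda$, (12) gives $\log X=O(\Lambda)$.

Let $I=\lceil7\log_2X\rceil$. Take the disjoint union of the template of Proposition 1 and those of Lemma 2 for $y=2^{-i}$, $0\le i\le I$. Rescale these $I+2$ parts to have equal total mass, which does not affect their dynamics. The result is a noiseless $(\lambda,\varepsilon)$-instance. Fix a schedule and a time $t$.

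*Case 1: $\beta_{t-1}\le X^7$.* Lemma 2 applies with $y=2^{-I}$.

*Case 2: (5) fails at some time $u$ with $\beta_{u-1}\le X^7$.* Choose $y=2^{-i}$ with $\frac12<y\max\{\beta_{u-1},1\}\le1$. Then $0\le i\le I$. We have $\beta_vy\le1$ for $v<u$ and $\beta_vy>R/2$ for $v\ge u$, so Lemma 2 applies.

*Case 3: Neither of the above holds.* Then $\beta_t>X^7$, and Proposition 1 applies.

In each case, one part has error at least $\mu2^{-I}/33$. Hence
$$\mathrm{err}_1(t)\ge\frac{\mu}{66(I+2)X^7}\ge X^{-9}\ge e^{-C\Lambda}.\qquad∎$$

### 5.5 Proof of Theorem 4

Let $m=\lceil\log_2(1/\delta)\rceil\ge2$ and $\mu=1/(300R)$. For $0\le i<m$, put $y_i=2^{i-m}$ and $u_i=(3/4)^i$. Let $v_i=u_i$ for $i<m-1$, and $v_{m-1}=100$. Then $\delta/2<y_0\le\delta$ and $\sum_iv_i\le104$.

Take a class $Y$ with angle $y_0/4$, and classes $c_i$ with angles $(-1)^iy_i$. The types are as follows.

| Type | Mass | Inconsistency |
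|---|---|---|
| $[Y,Y,Y]$ | $1$ | $3y_0/4$ |
| $[Y,Y,c_i]$ | $\mu v_i$ | in $[y_i/2,\,3y_i/2]$ |
| $[Y,c_i,c_i]$ | $\mu^2v_i$ | in $[y_i,\,3y_i]$ |
| $[c_{i-1},c_{i-1},c_i]$, $i\ge1$ | $\mu^2u_i$ | $0$ |
| anchor for $c_0$ | $\mu^2$ | $0$ |

The good classes are $Y$, $c_0$ and the two companions, so the noise is at most $\delta$. The fraction of bad triangles is at most $104\mu$ for $Y$, at most $5\mu$ for each $c_i$, and zero for the companions. This is therefore a $(1/R,0)$-instance.

We always have $s_Y\ge y_0/2$. For large $C$, (4) thus gives $w_Y(t)\le\mu^2$ for $t\ge t_0$. We prove the following statements for $0\le i<m$:

- **(A$_i$)** $s_Y(t)\ge(3/2)^iy_0/1200$ for all $t\ge t_0+2i$.
- **(B$_i$)** $c_i$ is live for all $t\ge t_0+2i+1$.

Statement (A$_0$) is clear. Assume (A$_i$), and also (B$_{i-1}$) if $i\ge1$. At a time $t\ge t_0+2i$, the class $c_i$ has a consistent type with weighted share at least $e^{-2}\mu^2u_i$. Its inconsistent types have total weighted share at most $w_Y(t)$. Put $z=(3/2)^i\beta_ty_0$, so that $z\ge(C/2)\log R$. By (4) and (5),
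$$\beta_{t+1}s_{c_i}(t+1)\le3e^2R\mu^{-2}(8/3)^i\beta_ty_0\,e^{-z/1200}\le3e^2\,300^2R^3z^3e^{-z/1200}\le1$$
when $C$ is large. This is (B$_i$).

Now assume (B$_i$), and let $t\ge t_0+2i+1$. In the update of $Y$, the types that contain $Y$ at least twice have total weighted share at most $4w_Y(t)\le4\mu^2$. The denominator is therefore at most $108\mu^2$. The type $[Y,c_i,c_i]$ alone gives
$$s_Y(t+1)\ge\frac{v_iy_i}{108e^2}\ge\frac{(3/2)^iy_0}{800},$$
which is (A$_{i+1}$).

Finally, let $t\ge t_0+2m-1$. The type $[Y,c_{m-1},c_{m-1}]$ has inconsistency $1-y_0/4\ge15/16$ and weighted share at least $13\mu^2$. All other types containing $Y$ have total weighted share at most $8\mu^2$. The error on $Y$ at time $t+1$ is thus at least $\frac{15}{16}\cdot\frac{13}{21}-\frac1{16}>\frac12$. Since $Y$ contains at least half of the edges, the theorem follows. ∎

## 6 Proofs of the Upper Bounds

Both proofs use the operator
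$$(P\phi)_{ij}=\frac1{|N_{ij}|}\sum_{k\in N_{ij}}(\phi_{ik}+\phi_{jk}).$$
Counting triangles gives $\mathbb E_\pi P\phi=2\,\mathbb E_\pi\phi$. Jensen's inequality then gives $\|P\phi\|_p\le2\|\phi\|_p$ for $1\le p\le\infty$.

### 6.1 Proof of Theorem 2

Let $D_t=\{ij:\Delta_{ij}(t)>1/\beta_t\}$. Regular edges have $\Delta_{ij}(0)\le\lambda$, so $\pi(D_0)\le\varepsilon$.

Consider a regular edge $ij$ with $(P\mathbf 1_{D_t})_{ij}\le\lambda/\beta_t$. Its triangles are of three kinds.

- Those with $ik$ or $jk$ in $D_t$ form a fraction at most $\lambda/\beta_t$. Each has weighted error at most 1.
- The other good triangles form a fraction at least $1-2\lambda$. Each has weight at least $e^{-2}$ and $d_{ij,k}=s_{ij}^*$.
- The other bad triangles form a fraction at most $\lambda$. By (1), each has weighted error at most $w_{ik}w_{jk}(s_{ik}+s_{jk}+2/\beta_t)$. This is at most $4/\beta_t$, because (4) implies $xf_t(x)\le1/\beta_t$ for all $x$.

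Therefore
$$\Delta_{ij}(t+1)\le\frac{5e^2\lambda}{(1-2\lambda)\beta_t}\le\frac1{\beta_{t+1}}.$$
Markov's inequality now gives
$$\pi(D_{t+1})\le\varepsilon+\frac{2\beta_t}{\lambda}\pi(D_t)\le\varepsilon+\tfrac12\lambda^{-t-2}\pi(D_t).$$
By induction, $\pi(D_t)\le\varepsilon\lambda^{-2t^2}$. The first claim follows from $\mathrm{err}_1(t)\le1/\beta_t+\pi(D_t)$.

At time $T$, the second term is at most $\sqrt\varepsilon\le e^{-\Lambda/2}$. Since $40\lambda\le\lambda^{1/6}$, the first is at most $e^{-\Lambda/12}$. ∎

### 6.2 Proof of Theorem 5

Every update, including the initialization, retains at least three quarters of the triangles. For a regular edge, at most a fraction $\kappa=4\lambda/3<1/3$ of the retained triangles are bad. Applying (1) to the good ones gives
$$s_{ij}(t)\ge(1-\kappa)s_{ij}^*-\tfrac43(P\nu)_{ij}.$$
Hence, on all edges and at all times,
$$s^*\le\frac{s(t)}{1-\kappa}+z,\qquad\text{where }z=\mathbf 1_{E_x}+2P\nu. \tag{13}$$
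Thus a regular edge with large corruption never appears clean, up to the noise. This is the property that fails for the classes $b_j$ in Proposition 1.

Let $ij$ be regular. Apply (1) to each triangle retained in (6), and then apply (13) to the edges of the bad ones. This yields
$$\Delta_{ij}(t+1)\le\frac{2\kappa}{1-\kappa}\,\tau_{ij}(t)+\tfrac43\big(P(\nu+z)\big)_{ij}. \tag{14}$$

At least a fraction $\frac14-\lambda$ of the triangles of $ij$ are good and satisfy $\max\{s_{ik}(t),s_{jk}(t)\}\ge\tau_{ij}(t)$. On good edges, $s(t)\le\nu+\Delta(t)$. For finite $p$, it follows that
$$(\tfrac14-\lambda)\,\tau_{ij}(t)^p\le\big(P[(\nu+\Delta(t))^p]\big)_{ij}.$$
Averaging with respect to $\pi$, we obtain
$$\|\tau(t)\mathbf 1_{E\setminus E_x}\|_p\le\Big(\frac8{1-4\lambda}\Big)^{1/p}\big(\|\nu\|_p+\mathrm{err}_p(t)\big).$$
For $p=\infty$, the same bound follows from a single such triangle.

We combine this with (14), using $2\kappa/(1-\kappa)=8\lambda/(3-4\lambda)$ and $\Delta\le1$ on $E_x$:
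$$\begin{aligned}\mathrm{err}_p(t+1)&\le\rho\big(\mathrm{err}_p(t)+\|\nu\|_p\big)+\tfrac83\big(5\|\nu\|_p+\varepsilon^{1/p}\big)+\varepsilon^{1/p}\\&\le\rho\,\mathrm{err}_p(t)+4\varepsilon^{1/p}+15\|\nu\|_p.\end{aligned}$$
Iterating from $\mathrm{err}_p(0)\le1$ proves the theorem. ∎

## 7 Conclusion

For fixed small $\lambda$, the best mean error of CEMP with a shared parameter is $\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$. With local parameters it is $\Theta(\varepsilon)$, and the noise level need not be known.

Several questions remain. Our graphs are finite but extremely large, and we do not know the worst behavior on complete graphs or on graphs of size polynomial in $1/\varepsilon$. The constants in the exponents of Theorems 1 and 2 do not match. The lower bounds assume simultaneous updates, nondecreasing parameters and reweighting functions with at least exponential decay, as in the two algorithms of [7]. They do not cover sequential updates or polynomial tails. Finally, our results concern corruption levels. Turning Theorem 5 into a bound on the group elements requires a connectivity assumption, since the exceptional edges may form a cut.

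## Appendix A: Proof of Lemma 1

We first assume that the template is connected, meaning that any two classes are joined by a sequence of overlapping types.

**Three partitions.** Choose $N$ so that all $N\sigma_\alpha(T)/\sigma_\alpha$ are integers. Then choose $D$ so that all $Dm_T$ and $2D\sigma_\alpha/N$ are integers. Let $\Omega$ contain, for each type $T$ and each of the six permutations of its entries, $Dm_T$ copies of the resulting ordered triple.

For a position $i\in\{1,2,3\}$, exactly $2D\sigma_\alpha(T)$ elements of type $T$ have $\alpha$ in position $i$. We can therefore partition $\Omega$ into *$i$-blocks* of size $N$, such that the elements of a block have a common class $\alpha$ in position $i$, and $N\sigma_\alpha(T)/\sigma_\alpha$ of them have type $T$.

**A graph with the right faces.** Let $(\mathbf e_\omega)$ be the standard basis of $\mathbb F_2^\Omega$. Let $U_i$ be the subspace of vectors with even weight on every $i$-block. Then $\mathbf e_\omega+\mathbf e_{\omega'}\in U_i$ exactly when $\omega$ and $\omega'$ lie in the same $i$-block.

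Fix $\omega_0\in\Omega$. As vertex sets, take disjoint copies of
$$V_1=\mathbf e_{\omega_0}+U_1,\qquad V_2=U_2,\qquad V_3=U_3.$$
Call $(v_1,v_2,v_3)\in V_1\times V_2\times V_3$ a *face named $\omega$* if $v_1+v_2+v_3=\mathbf e_\omega$. At least one face exists. Join two vertices if they lie in a common face, and discard isolated vertices.

If $v_2v_3$ lies in a face $(v_1,v_2,v_3)$ named $\omega$, then the faces containing it are exactly
$$(v_1+\mathbf e_\omega+\mathbf e_{\omega'},\,v_2,\,v_3),$$
where $\omega'$ ranges over the 1-block of $\omega$. Such a face is named $\omega'$. Label $v_2v_3$ by the common class in position 1 of this block. Label the edges $v_1v_3$ and $v_1v_2$ in the same way, using positions 2 and 3. Property 1 now holds with faces in place of triangles.

**Removing the other triangles.** Let $H$ be the set of edges between $V_2$ and $V_3$, and let $\Gamma=\mathbb F_2^H$, with basis $(\mathbf e_{uu'})$. For $v\in V_1$, let $\Gamma_v$ be spanned by those $\mathbf e_{uu'}$ for which $(v,u,u')$ is a face.

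Form a new graph with vertices $(u,x)$ for $u\in V_2\cup V_3$ and $x\in\Gamma$, and vertices $(v,A)$ for $v\in V_1$ and cosets $A$ of $\Gamma_v$. Join

- $(u,x)$ to $(u',x+\mathbf e_{uu'})$ whenever $uu'\in H$;
- $(v,A)$ to $(u,x)$ whenever $vu$ is an old edge and $x\in A$.

Each new edge inherits the label of its projection.

In a triangle $(v,A),(u,x),(u',x+\mathbf e_{uu'})$, both $x$ and $x+\mathbf e_{uu'}$ belong to $A$. Hence $\mathbf e_{uu'}\in\Gamma_v$, and the triangle projects to a face. Conversely, take a new edge and a face $(v,u,u')$ containing its projection. Exactly one triangle through the edge projects to that face: the missing vertex is $(v,x+\Gamma_v)$ for an edge of the first kind, and $(u',x+\mathbf e_{uu'})$ for an edge of the second kind. This proves property 1.

**Frequencies.** Let $n_\alpha$ count the edges of class $\alpha$, and let $n_T$ count the triangles of type $T$. Double counting gives $n_T/m_T=Nn_\alpha/\sigma_\alpha$ whenever $\alpha\in T$. Since the template is connected, $n_\alpha/\sigma_\alpha$ is constant, which is property 2.

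For a general template, realize its components with a common $N$, and take enough copies of each to equalize the ratios $n_\alpha/\sigma_\alpha$. Finally, choose one vertex of the first part in each connected component of the graph, and identify these vertices. The graph becomes connected, remains tripartite and gains no triangles. ∎
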